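\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sel}{\mathrm{Select}}
\newcommand{\Spr}{\mathrm{Spread}}
\newcommand{\eps}{\varepsilon}

\title{From Exponential to Logarithmic Lists:\\ Adaptivity in Replicable Learning against Bounded Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dixon, Pavan, Vander Woude and Vinodchandran made learners with $d$ non-adaptive statistical queries $(d+1)$-list replicable, and learners with $d$ adaptive queries $2^d$-list replicable. They asked whether this gap is necessary. We show that under the uniform distribution lists of size $2^{d-1}$ can be necessary, but that the instances which force long lists can always be hidden. Using a public random oracle, every learner with $d$ adaptive queries can be simulated with lists of size $O(\log T)$, at a cost of $d^{O(\log\log T)}$ in samples, so that an adversary making $T\ge d^{\log\log d}$ steps is unlikely to find any distribution on which the guarantee fails. This follows from a general conversion of certificates into lists. For estimating $d$ coins from $n\ge d^{C}$ tosses each, we determine the best list size against such adversaries: it is $\Theta(\min\{d,\,1+\log T/\log n\})$.
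\end{abstract}

\section{Introduction}

An analysis of data is easier to trust if repeating it on fresh data gives the same answer. For most learning problems exact repetition is impossible, and Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV23} proposed two measures of how close one can come. An algorithm is \emph{$k$-list replicable} if, on each distribution, its output almost always lies in a set of $k$ correct answers. It is \emph{$\ell$-certificate replicable} if, for most values of a shared $\ell$-bit string, its output is almost always one fixed correct answer. They proved that estimating the biases of $d$ coins has list complexity exactly $d+1$. For learners that make $d$ adaptive statistical queries they obtained only $2^d$, and asked whether adaptivity must cost this much.

A lower bound on list complexity says that every algorithm has a bad distribution. Consider one coin and an algorithm that claims a list of size one. Its usual answers at biases $0$ and $1$ differ, so bisection soon locates a bias at which it has no usual answer. Here the bad distribution is easy to find. With more coins or with adaptive queries, the bad distribution comes from Sperner's lemma, which gives no fast way to find it. For the familiar rounding schemes it is still easy to find, since one can aim at a corner where many cells meet. We ask whether this is true of every algorithm.

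The question matters whenever the data may depend on the published algorithm. A certificate chosen at random and then published protects only against distributions chosen without knowledge of it. We show that a public random \emph{function} does much more. It allows an algorithm with short lists whose bad distributions, although they exist, cannot be found by someone who knows the algorithm and can query the function.

\subsection{Our Results}

Our algorithms have access to a public random oracle, the \emph{key}. An adversary may take $T$ steps, each a query to the key or a run of the algorithm on data of its choice, and has unlimited computation otherwise. It then names a distribution. A replicability guarantee is \emph{$T$-secure} if it fails on the named distribution with probability at most $1/T$. All results in this model are unconditional. Below, $1-\delta$ is the success probability and $\nu$ is the tolerance of the statistical queries.

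\paragraph{Adaptive queries.}
We construct a concept class that is learnable under the uniform distribution with $d$ adaptive statistical queries and needs lists of size $2^{d-1}$ (Theorem~\ref{thm:adaptive-lb}). So in this setting the bound $2^d$ of~\cite{DPVV23} can be improved by at most a factor of two.

Against bounded adversaries the gap disappears. Every learner with $d$ adaptive queries has a $T$-secure simulation with lists of size $O(\log T)$ that uses $d^{O(\log\log T)}\nu^{-2}\log(1/\delta)$ samples, provided $T\ge d^{\log\log d}$ (Theorem~\ref{thm:adaptive}). For example, the non-adaptive list size $d+1$ can be attained with $T=2^d$. If $T$ is quasi-polynomial in $d$, the list has polylogarithmic size. The certificate complexity similarly drops to $\log\log T+\log(1/\delta)+O(1)$.

\paragraph{From certificates to lists.}
The standard conversion turns an $\ell$-bit certificate into a list of size $2^\ell$. Our main theorem turns it into a $T$-secure list of any size $k$ above an absolute constant, while multiplying the sample complexity by
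\[
\min\{2^\ell,\ (2\ell)^{\log\log T}\}^{O(1)}\cdot T^{O(1/k)}\cdot\log(1/\delta)
\]
(Theorems~\ref{thm:main} and~\ref{thm:secure}). It applies to every replicable algorithm that is correct under each certificate, whatever the task.

\paragraph{Estimating the biases of $d$ coins.}
With $n\ge d^C$ tosses per coin, the smallest $T$-secure list has size $\Theta(\min\{d,1+\log T/\log n\})$ (Theorem~\ref{thm:tight}). Thus a constructive version of the impossibility theorem of~\cite{DPVV23} can reach only logarithmic list sizes in polynomial time. For quasi-polynomial $T$, lists of size $O(\log T)$ need only $d^{2+o(1)}$ tosses per coin, essentially the number used in~\cite{DPVV23} for lists of size $d+1$.

\section{Prior and Related Work}

Replicability with shared randomness is due to Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS22}. List replicability was introduced in~\cite{DPVV23,CMY23}, and further topological lower bounds appear in~\cite{CCMY24}. Hopkins and Moran~\cite{HM25} showed that certificate complexity and the logarithm of inverse global stability agree up to one bit. Lemma~\ref{lem:spread} is a Lipschitz form of the thresholding used in~\cite{ILPS22,HM25}. The sample complexity of list replicable coin estimation was studied in~\cite{VDPRV24}, and Chen, Bastan, Pavan and Vinodchandran~\cite{CBPV26} determined it up to logarithmic factors for $k\ge d+1$ when coins may be tossed adaptively. These works require the guarantee on all distributions, so their lists for $d$ coins cannot be shorter than $d+1$.

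The closest work in technique concerns the hardness of approximate fixed points. Hirsch, Papadimitriou and Vavasis~\cite{HPV89} hid fixed points at the end of a long path. Rubinstein~\cite{Rub16} combined this with error-correcting codes, and his result implies that it is hard to find all but a small constant fraction of the colors in Sperner's lemma, even at constant precision. Lemma~\ref{lem:brouwer} is a variant of his construction. We prove it in full because we need a range of parameters and a different norm. Gao, Roghani, Rubinstein and Saberi~\cite{GRRS24} showed that finding just three of $D$ colors is hard, using a grid of mesh $2^{-\Theta(D\lambda)}$ for hardness $2^{\Omega(\lambda)}$. In learning, mesh translates into sample complexity, and an $\ell$-bit certificate gives $D=2^\ell$ colors. A mesh of that size would cost a number of samples doubly exponential in $\ell$. Our Lemma~\ref{lem:select} needs precision only polynomial in $D$, and Lemma~\ref{lem:tree} reduces this to quasi-polynomial in $\log D$. Unlike~\cite{GRRS24}, we do not reach lists of size two.

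We also borrow the use of expanders to restore redundancy from fault-tolerant computation~\cite{Pip85}, and the recursion in Lemma~\ref{lem:tree} follows the pattern of Savitch's theorem~\cite{Sav70}. The learner in Theorem~\ref{thm:adaptive-lb} is the algorithm of Krieg, Novak and Ullrich~\cite{KNU24} for recovering a vector from logarithmically many continuous measurements. That theorem transfers their idea to statistical queries.

\section{Primary Lemmas}

Logarithms are to base two, $\norm{\cdot}$ is the maximum norm, and $\clip{t}=\min\{1,\max\{0,t\}\}$. Lipschitz constants for vectors refer to $\norm\cdot$.

\subsection{Keys}

A \emph{key} of length $\lambda\ge2$ is a pair of maps $S,P:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with $P(0)=0\ne S(0)$. It defines a graph with an edge $(u,v)$ whenever $S(u)=v$ and $P(v)=u$. All in-degrees and out-degrees are at most one, and no edge enters $0$. An \emph{end} is a vertex with no outgoing edge, or a nonzero vertex with no incoming edge. When the key is given by circuits, finding an end is the PPAD-complete problem \textsc{End-of-Line}~\cite{Pap94}. A \emph{random key} is a uniformly random Hamiltonian path starting at $0$, with $S$ fixing its last vertex. That vertex is its only end.

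\begin{lemma}\label{lem:key}
An algorithm making $Q<2^\lambda-1$ queries to a random key outputs its end with probability at most $(Q+1)/(2^\lambda-Q-1)$.
\end{lemma}
\begin{proof}
Let the algorithm finish by querying $S$ at its answer, and stop it when it first queries $S$ at the end. Until then, each query reveals at most one edge. The revealed edges split the vertices into paths. At least $2^\lambda-Q-1$ of these avoid $0$, and conditionally they appear in uniformly random order. So each query hits the end with conditional probability at most $1/(2^\lambda-Q-1)$.
\end{proof}

The maps below are defined for every key and every input. While evaluating them we may come across an end, which we \emph{report} before continuing. An input is \emph{quiet} if nothing is reported during its evaluation, including in subroutines.

\subsection{A Map with Hidden Fixed Points}

We use asymptotically good codes~\cite{Jus72}. There is a constant $\gamma>0$ such that, for every $q\ge1$, some binary code of length $q$ and dimension $\lceil\gamma q\rceil$ can be encoded, and decoded from fewer than $\gamma q$ errors, in polynomial time. Its distance is then at least $\gamma q$.

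\begin{lemma}\label{lem:brouwer}
There is a constant $\beta\in(0,1)$ with the following property. For every $m$ divisible by $4$ there are $1\le M\le2^{O(1+\lambda/m)}$ and an $M$-Lipschitz map $F:[0,1]^m\to[0,1]^m$, computed with $O(1)$ key queries, such that every quiet $w$ satisfies $|F(w)_i-w_i|>1/M$ for more than $\beta m$ indices $i$.
\end{lemma}

\begin{proof}
Let $q=m/4$, $p=\lceil\lambda/(\gamma q)\rceil$ and $h=2^{-p}$. Cut a vertex $u$ into $p$ pieces, encode each, and use the $j$th codeword as the $j$th binary digits of a vector $c(u)\in[0,1]^q$. The entries of $c(u)$ are multiples of $h$, and $u$ can be recovered if fewer than $\gamma q$ of them are corrupted.

Write $w=(z,w',w'')$, where $z\in[0,1]^{2q}$ and $w',w''\in[0,1]^q$. Let $x$ and $y$ be the averages of the entries of $12w'-6$ and $12w''-6$. Then $\zeta=(x,y)$ lies in the square $[-6,6]^2$. We will define targets $z^*$ and $\zeta^*=(x^*,y^*)$ and set
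\[
F(w)=\Big(z^*,\ \tfrac{x^*+6}{12}\mathbf 1,\ \tfrac{y^*+6}{12}\mathbf 1\Big).
\]
On $[0,1]^{2q}$ we use the metric $\Delta(z,z')=\frac1q\sum_i\min\{1,|z_i-z'_i|/h\}$. Put $\kappa=\gamma/6$.

\emph{Strands.} On the half $y\ge0$ there is a strand $a_u=(c(u),c(u))$ for each vertex $u$. On the half $y\le0$ there is a strand for each edge $e=(u,v)$, which depends on $x$:
\[
a_e=\big((1-\clip{-x})c(u)+\clip{-x}c(v),\ \ \clip{x}c(u)+(1-\clip{x})c(v)\big).
\]
Thus $a_e=a_u$ for $x\ge1$ and $a_e=a_v$ for $x\le-1$. Its first half is $c(u)$ for $x\ge0$, and its second half is $c(v)$ for $x\le0$. Since degrees are at most one, distinct strands of the same half are at $\Delta$-distance at least $6\kappa$. So at most one is at distance less than $3\kappa$ from $z$. We find it by rounding the appropriate half of $z$ to multiples of $h$, which leaves fewer than $6\kappa q=\gamma q$ errors, and decoding. If it is the strand of a vertex that is an end, we report that vertex.

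\emph{The targets.} Let $o=(-6,7/2)$. Let $\psi$ traverse the boundary of the square counterclockwise at constant speed, with $\psi(0)=\psi(1)=o$. Define
\[
\chi(\zeta)=\clip{\min\{\norm\zeta-2,\,5-\norm\zeta\}},\qquad
\Phi_a(\zeta)=\begin{cases}\clip{4-\max\{x,y\}}&\text{for the strand of vertex }0,\\ \clip{4-\norm\zeta}&\text{for every other strand.}\end{cases}
\]
Let $\xi_a=1$, except for the strand of a vertex $u$ that is an end. There we multiply $\xi_a$ by $\clip{-x}$ if $u$ has no outgoing edge, and by $\clip x$ if $u\ne0$ has no incoming edge. Summing over the strands of the half containing $\zeta$, put
\begin{align*}
z^*&=a_0+\sum_a\xi_a\,\chi(\zeta)\clip{3-\Delta(z,a)/\kappa}(a-a_0),\\
\zeta^*&=o+\sum_a\xi_a\clip{2-\Delta(z,a)/\kappa}\big(\psi(\Phi_a(\zeta))-o\big).
\end{align*}
At most one strand contributes, so $z^*\in[0,1]^{2q}$ and $\zeta^*\in[-6,6]^2$.

The two definitions agree on $y=0$. For $|x|\le1$ all terms vanish, since $\chi=0$ and $\Phi_a=1$. For $x\ge1$, the terms of a vertex equal those of its outgoing edge, and vanish if it has none. For $x\le-1$, the terms of a nonzero vertex equal those of its incoming edge, and vanish if it has none. The terms of vertex $0$ vanish there because $a=a_0$ and $\Phi_a=1$. Each term is $O(1/h)$-Lipschitz and at most one strand contributes at any point. Hence $F$ is $O(1/h)$-Lipschitz.

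\emph{Displacement.} Write $\Phi_0$ for the function $\Phi_a$ of vertex $0$. The map $\zeta\mapsto\psi(\Phi_0(\zeta))$ has no fixed point on the half $y\ge0$. Indeed, a fixed point would lie on the boundary of the square. If $\Phi_0(\zeta)\in\{0,1\}$ the image is $o$, but $\Phi_0(o)=1/2$. Otherwise $\zeta=(-6,4-\phi)$ with $\phi=\Phi_0(\zeta)\in(0,1)$. The counterclockwise arc lengths from $o$ to $\zeta$ and to its image are then $\phi-1/2$ and $48\phi$, which differ modulo the perimeter $48$. By compactness, this map moves every point by at least an absolute constant $\sigma\in(0,1]$.

We claim that a quiet $w$ has $\Delta(z,z^*)\ge\kappa$ or $\norm{\zeta-\zeta^*}\ge\sigma$. Suppose neither holds. As $w$ is quiet, any contributing strand has $\xi_a=1$.

If $\zeta^*=o$, then $y>0$ and $\chi(\zeta)=0$. So $z^*=a_0$ and $\Delta(z,a_0)<\kappa$. Then $\zeta^*=\psi(\Phi_0(\zeta))$, contrary to the choice of $\sigma$.

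If $\zeta^*\ne o$, some strand has $\Delta(z,a)<2\kappa$ and $0<\Phi_a(\zeta)<1$. Either it is the strand of vertex $0$, or $3<\norm\zeta<4$ and $\chi(\zeta)=1$. In both cases $z^*=a$, so $\Delta(z,a)<\kappa$ and $\zeta^*=\psi(\Phi_a(\zeta))$. In the first case this contradicts the choice of $\sigma$. In the second, $\norm{\zeta^*}=6$ gives $\norm{\zeta-\zeta^*}>2$. This proves the claim.

Take $\beta=\min\{\kappa,\sigma\}/100$, and let $M=O(1/h)$ exceed both $1/(\beta h)$ and the Lipschitz constant of $F$. If all but $\beta m$ coordinates moved by at most $1/M$, we would have $\Delta(z,z^*)\le4\beta+2/(Mh)<\kappa$ and $\norm{\zeta-\zeta^*}\le12(4\beta+1/M)<\sigma$. The claim excludes this.
\end{proof}

\subsection{Breaking Almost All Ties}

Lemma~\ref{lem:brouwer} controls only a small fraction of the coordinates. We amplify it by hashing.

\begin{lemma}\label{lem:hash}
For all $\alpha,\eta\in(0,1)$ there are constants $J$ and $B\ge4$, with $B$ a power of $4$, such that the following holds. For every power $m$ of $4$ there are efficiently computable $B$-to-one maps $\pi_1,\dots,\pi_J:[Bm]\to[m]$ such that every $U\subseteq[Bm]$ with $|U|\ge\alpha Bm$ has $|\pi_j(U)|\ge(1-\eta)m$ for some $j$.
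\end{lemma}
\begin{proof}
For every square $m$ there are eight explicit permutations of $[m]$ whose averaging operator has $\ell_2$ norm at most $5\sqrt2/8$ on functions of mean zero (the Margulis--Gabber--Galil expander, \cite[Theorem 8.2]{HLW06}). Their products of a suitable constant length form a multiset $\Sigma$ whose averaging operator $W$ has norm at most $\alpha\sqrt{\eta/8}$ on such functions.

Identify $[Bm]$ with $[B]\times[m]$. Each tuple $(\sigma_1,\dots,\sigma_B)\in\Sigma^B$ gives a map defined by $\pi(i,\sigma_i(b))=b$. Let $g(b)$ be the fraction of indices $i$ with $(i,b)\in U$. For a random tuple, $b\notin\pi(U)$ with probability at most $e^{-B\cdot Wg(b)}$. The mean of $g$ is at least $\alpha$, so by Chebyshev's inequality $Wg(b)<\alpha/2$ for at most $\eta m/2$ values of $b$. If $e^{-B\alpha/2}\le\eta/2$, the expected number of values missed by $\pi(U)$ is at most $\eta m$.
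\end{proof}

Call a coordinate \emph{undecided} if it lies in $(0,1)$.

\begin{lemma}\label{lem:ties}
Fix $\alpha\in(0,1)$. For every sufficiently large power $K$ of $4$ there is a $2^{O(1+\lambda/K)}$-Lipschitz map $G:[0,1]^K\to[0,1]^K$, computed with $O(1)$ key queries, such that
\begin{enumerate}
\item $G(t)_i=t_i$ whenever $t_i\in\{0,1\}$;
\item if $t$ is quiet, then $G(t)$ has at most $\alpha K$ undecided coordinates.
\end{enumerate}
The constants depend only on $\alpha$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hash} with $\eta=\beta/2$, put $m=K/B$, and take $F$ and $M$ from Lemma~\ref{lem:brouwer}. Let $g(s)=\min\{\clip{4s-1},\clip{4-4s}\}$. \emph{Step $j$} replaces $t$ by $t'$, where
\[
w_b=\max_{i:\,\pi_j(i)=b}g(t_i),\qquad t'_i=\clip{\frac12+2M\Big(t_i-\frac{1+F(w)_{\pi_j(i)}}4\Big)}.
\]
A step is $O(M^2)$-Lipschitz and fixes coordinates equal to $0$ or $1$. A \emph{pass} consists of steps $1,\dots,J$. The map $G$ performs $\lceil2B/\beta\rceil$ passes. Only the second property remains to be proved.

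Let $U\supseteq U'$ be the undecided sets before and after step $j$. If $i\in U'$ and $b=\pi_j(i)$, then $|4t_i-1-F(w)_b|<1/M$. So $t_i<3/4$ and $|g(t_i)-F(w)_b|<1/M$. Also $g\ge0$ and $g(0)=g(1)=0$. Hence $|w_b-F(w)_b|<1/M$ for every $b\in\pi_j(U')\setminus\pi_j(U\setminus U')$. For quiet $w$, Lemma~\ref{lem:brouwer} gives
\[
|\pi_j(U')|-|U\setminus U'|<(1-\beta)m .
\]
Suppose more than $\alpha K$ coordinates remain undecided in $G(t)$. Their image under some $\pi_j$ has size at least $(1-\beta/2)m$, and they belong to $U'$ at every step. So step $j$ of every pass decides more than $\beta m/2$ coordinates. In total more than $K$ coordinates are decided, which is impossible.
\end{proof}

\subsection{A Universal Selection Algorithm}

A \emph{slot} is a pair $(y,\omega)$ of a label and a weight $\omega\in[0,1]$. We identify it with the vector $\omega e_y$ under the $\ell_1$ norm. So two slots are at distance $|\omega-\omega'|$ if their labels agree and $\omega+\omega'$ otherwise, and all slots of weight zero are equal. A \emph{menu} is a tuple of slots. The distance between two menus of the same size is the largest distance between corresponding slots. A menu \emph{offers} the labels that have positive weight. A slot is \emph{full} if its weight is one, and a menu is full if one of its slots is.

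\begin{lemma}\label{lem:spread}
For all $D,K\ge1$ there is a $2K$-Lipschitz map $\Spr_K$ from menus of size $D$ to menus of size $K$. It offers only labels offered by its input. If the input is full, all but at most $D-1$ output slots are full.
\end{lemma}
\begin{proof}
Let the input weights be $\omega_1,\dots,\omega_D$, and put $\theta_j=(j-1/2)/K$. Output slot $j$ takes the label of the first input slot with $\omega_i>\theta_j$, and has weight $\clip{2K\min_i|\omega_i-\theta_j|}$. It has weight zero if there is no such slot. Each $\omega_i$ is at distance less than $1/(2K)$ from at most one $\theta_j$, and from none if $\omega_i=1$. This gives the last assertion.

Consider two inputs at distance $s$. If the sets $\{i:\omega_i>\theta_j\}$ differ, the two output weights sum to at most $2Ks$. If the sets and the selected labels agree, the weights differ by at most $2Ks$. If the sets agree but the selected labels do not, then $s>2\theta_j\ge1/K$, so the output distance is at most $2\le2Ks$.
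\end{proof}

\begin{lemma}\label{lem:select}
There are constants $k_0$ and $C$ with the following property. For all $D\ge2$ and $k\ge k_0$ there is a $(D\,2^{\lambda/k})^{C}$-Lipschitz map $\Sel_k$ from menus of size $D$ to menus of size $k$, computed with $O(\log D)$ key queries. It offers only labels offered by its input, and it maps quiet full menus to full menus.
\end{lemma}
\begin{proof}
Take $B$ and $J$ from Lemma~\ref{lem:hash} with $\alpha=1/2$ and $\eta=1/4$. Let $G$ be the map of Lemma~\ref{lem:ties} with $\alpha=1/(4BJ)$.

\emph{Merging.} Given two menus $(y_b,\omega_b)_b$ and $(y'_b,\omega'_b)_b$ of size $m$, let $t_b=\clip{1/2+\omega_b-\omega'_b}$ and $s=G(t)$. Slot $b$ of the merged menu is
\[
\clip{2s_b-1}\clip{2\omega_b}e_{y_b}+\clip{1-2s_b}\clip{2\omega'_b}e_{y'_b}.
\]
At most one of the two terms is nonzero. Merging is $2^{O(1+\lambda/m)}$-Lipschitz and offers no new labels. Suppose $\max\{\omega_b,\omega'_b\}=1$ and $s_b=1$. Then $t_b\ne0$, so $\omega_b>\omega'_b-1/2$. Hence $\omega_b>1/2$ and the merged slot is full. The case $s_b=0$ is symmetric. So on a quiet input, all but $m/(4BJ)$ of the positions that are full in either menu are full after merging.

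\emph{Shrinking.} Take a menu of size $Bm$ with at least half of its slots full. The \emph{candidates} for a position $b\in[m]$ are the slots in $\pi_1^{-1}(b),\dots,\pi_J^{-1}(b)$, listed with repetitions. They form $BJ$ menus of size $m$, and by Lemma~\ref{lem:hash} at least $3m/4$ positions have a full candidate. Merge these menus one after another. On a quiet input at most $m/4$ positions are lost. So the result has size $m$, and at least half of its slots are full. This map is $2^{O(1+\lambda/m)}$-Lipschitz.

\emph{Selecting.} Apply $\Spr_K$, where $K$ is the least power of $4$ that is at least $2D$. If the input is full, at least half of the slots are now full. Shrink until the size is at most $k$, and pad with slots of weight zero. Every size $m$ produced exceeds $k/B$, so Lemma~\ref{lem:ties} applies if $k_0$ is large. There are $O(\log D)$ rounds. The sizes decrease geometrically, so $\sum\lambda/m=O(\lambda/k)$. Multiplying the Lipschitz constants gives the bound.
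\end{proof}

\subsection{A Consequence of Lebesgue's Covering Theorem}

Both impossibility results use the following grid form of the argument in~\cite{DPVV23}.

\begin{lemma}\label{lem:lebesgue}
For each $b\in[0,1]^m$ let $\mu_b$ be a distribution over outputs, and let some outputs be declared correct at $b$. Suppose that no output is correct at two points of opposite faces. Suppose also that $\norm{b-b'}\le1/N$ implies $d_{TV}(\mu_b,\mu_{b'})\le\frac1{2m(m+1)}$. Then at some point $b$ of the grid $\{0,1/N,\dots,1\}^m$, every set of at most $m$ correct outputs has $\mu_b$-probability at most $1-\frac1{2(m+1)}$.
\end{lemma}
\begin{proof}
Otherwise we can color each grid point by a correct output whose probability exceeds
\[
\frac1m\Big(1-\frac1{2(m+1)}\Big)=\frac1{m+1}+\frac1{2m(m+1)}.
\]
For each color, take the points of the cube within $1/(2N)$ of a grid point of that color. These finitely many closed sets cover the cube, and none meets two opposite faces. Lebesgue's covering theorem says that $m+1$ of them share a point $p$. Then $m+1$ distinct outputs each have $\mu_p$-probability greater than $1/(m+1)$, a contradiction.
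\end{proof}

\section{From Certificates to Lists}

A \emph{task} consists of a family of distributions and, for each of them, a set of correct outputs. Fix $\delta\in(0,1/2]$.

\begin{definition}
An algorithm is \emph{$k$-list replicable at $\DD$} if some set of at most $k$ correct outputs contains its output with probability at least $1-\delta$. It is \emph{$\ell$-certificate replicable at $\DD$} if, for at least a $1-\delta$ fraction of the strings $r\in\{0,1\}^\ell$, it returns one correct output with probability at least $1-\delta$ when given $r$.
\end{definition}

\begin{definition}
A \emph{$T$-step adversary} against an algorithm with a random key is a randomized procedure that takes at most $T$ steps and then outputs a distribution $\DD$ of the task. A step is a key query, or a run of the algorithm on samples chosen by the adversary. A guarantee is \emph{$T$-secure} if, for every such adversary, it fails at $\DD$ with probability at most $1/T$ over the key and the adversary's randomness.
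\end{definition}

\begin{definition}
An \emph{$\ell$-bit base algorithm} takes samples and a string $r\in\{0,1\}^\ell$, has countably many outputs, and satisfies the following on every distribution of the task. Two runs with the same uniformly random $r$ and independent samples agree with probability at least $0.9$. For every $r$, the output is correct with probability at least $1/2$.
\end{definition}

\subsection{Searching the Tree of Certificates}

Applying $\Sel_k$ to all $2^\ell$ certificates costs $2^{O(\ell)}$. To do better we choose the certificate bit by bit. Selecting after every bit would multiply $\ell$ Lipschitz constants together. Instead we choose the two halves of the certificate recursively. The second half depends on the first only through a discrete label, so their Lipschitz constants add.

A \emph{table} is a function $w$ from the binary strings of length at most $\ell$ to $[0,1]$. For a bit $b$, the move from $u$ to $ub$ is \emph{admissible} if $w(ub)>w(u\bar b)-1/(2\ell)$. A string of length $\ell$ is admissible if all moves on its path from the empty string are. Put
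\[
R=\min\{2^\ell,\ (2\ell)^{\log\lambda}\},
\]
and note that $R\ge2\ell$.

\begin{lemma}\label{lem:tree}
For every $k\ge k_0$ there is an $L$-Lipschitz map $\MM$ from tables to menus of size $k$, with $L=(R\,2^{\lambda/k})^{O(1)}$. The menu $\MM(w)$ offers only admissible strings of length $\ell$, and it is full if $w$ is quiet. Evaluating $\MM$ reads $R^{O(1)}$ entries of the table and makes $R^{O(1)}$ key queries.
\end{lemma}
\begin{proof}
Give the move from $u$ to $ub$ the weight $\clip{1+2\ell(w(ub)-w(u\bar b))}$. This is a $4\ell$-Lipschitz function of the table. It is positive exactly for admissible moves, and one of the two moves from $u$ has weight one.

If $R=2^\ell$, give each string of length $\ell$ the least weight on its path. This is a full menu of size $2^\ell$, and we apply $\Sel_k$ to it.

Otherwise let $K=\max\{\lambda,k_0\}$. For $1\le s\le\ell-|u|$ we define a menu $\MM_s(u)$ of size $K$. It offers only strings reached from $u$ by $s$ admissible moves. The menu $\MM_1(u)$ consists of the two moves from $u$, padded with slots of weight zero. For $s>1$, first form a menu of size $K^2$. If slot $i$ of $\MM_{\lceil s/2\rceil}(u)$ is $(v,\omega)$ with $\omega>0$, and slot $j$ of $\MM_{\lfloor s/2\rfloor}(v)$ is $(v',\omega')$, then slot $(i,j)$ is $(v',\omega\omega')$. If $\omega=0$, slot $(i,j)$ has weight zero. Apply $\Sel_K$ to obtain $\MM_s(u)$. By induction, $\MM_s(u)$ is full unless its evaluation reports an end.

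Let $L_t$ bound the Lipschitz constants of all $\MM_s(u)$ with $s\le2^t$, so that $L_0=4\ell$. Let $s\le2^{t+1}$, and compare two tables at distance $\tau$. If slot $i$ has the same label for both, then slot $(i,j)$ moves by at most $2L_t\tau$. If not, it moves by at most the sum of the two weights of slot $i$, which is at most $L_t\tau$. Since $2^{\lambda/K}\le2$, we may take
\[
L_{t+1}=2(2K^2)^CL_t .
\]
The recursion has depth $\lceil\log\ell\rceil$, and each call makes at most $K+1$ recursive calls. So the Lipschitz constant and the number of calls are both $K^{O(\log2\ell)}=R^{O(1)}$. Let $\MM$ be $\Sel_k$ applied to $\MM_\ell$ at the empty string.
\end{proof}

The construction is also efficient. Along any chain of dependencies it composes $O(\log R)$ piecewise polynomial maps of bounded degree. The coefficients can be taken rational, with a common denominator of $O(\lambda+\log R)$ bits. So exact evaluation takes time polynomial in $R$, $\lambda$, $k$ and the bit length of a common denominator of the table.

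\subsection{The Conversion}

\begin{theorem}\label{thm:main}
Let $A$ be an $\ell$-bit base algorithm, and let $k\ge k_0$. There is an algorithm $A'$ that makes $(R\,2^{\lambda/k})^{O(1)}\log(1/\delta)$ runs of $A$ and $R^{O(1)}$ key queries, such that for every key and every distribution $\DD$ of the task at least one of the following holds:
\begin{enumerate}
\item $A'$ is $k$-list replicable at $\DD$;
\item on samples from $\DD$, $A'$ reports an end with probability at least $1-\delta$.
\end{enumerate}
With $O(k^2/\delta^2)$ times as many runs, the first alternative can be replaced by $\lceil\log(k/\delta)\rceil$-certificate replicability at $\DD$.
\end{theorem}
\begin{proof}
Let $w(u)$ be the probability that two independent runs of $A$ on $\DD$ agree, when they share a uniformly random certificate extending $u$. Then $w(u)=(w(u0)+w(u1))/2$, and $w$ is at least $0.9$ at the empty string. An admissible move lowers $w$ by less than $1/(4\ell)$, so an admissible certificate $r$ has $w(r)>0.65$. The probability of the likeliest output is at least the collision probability. Hence, given $r$, the algorithm $A$ has an output $y_r$ of probability greater than $0.65$. This output is correct, since incorrect outputs have total probability at most $1/2$.

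Let $\tau=1/(4L)$, with $L$ from Lemma~\ref{lem:tree}. Each entry $w(u)$ is the bias of a coin that we can toss with two runs of $A$. Let $\hat w(u)$ be its empirical estimate from $O(\tau^{-2}(\ell+\log(1/\delta)))$ fresh tosses. By Hoeffding's inequality and a union bound over all entries, $\norm{\hat w-w}\le\tau$ with probability at least $1-\delta/2$.

The algorithm $A'$ computes $\MM(\hat w)$, estimating an entry only when it is first read. It takes the label $r$ of a heaviest slot and returns the most frequent output among $O(\log(1/\delta))$ fresh runs of $A$ with certificate $r$. If no label is offered, it returns anything. When $r$ is admissible for $w$, the result is $y_r$ with probability at least $1-\delta/2$.

If no table within $\tau$ of $w$ is quiet, the second alternative holds. So suppose that one is. Its menu is full, so $\MM(w)$ has a slot of weight at least $3/4$. When $\norm{\hat w-w}\le\tau$, a heaviest slot of $\MM(\hat w)$ therefore has weight at least $1/2$. The corresponding slot of $\MM(w)$ is within distance $1/4$ of it, so it has the same label and positive weight. Thus, with probability at least $1-\delta$, the output lies in
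\[
\{y_r:\ r\text{ is offered by }\MM(w)\}.
\]
This is a set of at most $k$ correct outputs that depends only on $\DD$ and the key.

For the last assertion let $K=2^{\lceil\log(k/\delta)\rceil}$ and $\tau=1/(8KL)$. Given a certificate $j\in[K]$, take $r$ from slot $j$ of $\Spr_K(\MM(\hat w))$. Suppose that a quiet table $w'$ lies within $\tau$ of $w$. Then slot $j$ of $\Spr_K(\MM(w'))$ is full for all but $k-1<\delta K$ values of $j$. For each such $j$, the slots obtained from $w$ and from any $\hat w$ within $\tau$ of $w$ are within $2KL\cdot2\tau=1/2$ of this full slot. So they all offer one label $r$, which is admissible for $w$. The output is $y_r$ with probability at least $1-\delta$.
\end{proof}

\begin{theorem}\label{thm:secure}
Let $A$ be an $\ell$-bit base algorithm using $n_0$ samples. Let $k\ge k_0$ and $T\ge(4\ell)^{\log\log4\ell}$. There is a $T$-secure $k$-list replicable algorithm for the same task with sample complexity
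\[
n_0\cdot\min\{2^\ell,\ (2\ell)^{\log\log T}\}^{O(1)}\cdot T^{O(1/k)}\cdot\log(1/\delta).
\]
With $O(k^2/\delta^2)$ times as many samples, there is a $T$-secure $\lceil\log(k/\delta)\rceil$-certificate replicable algorithm.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:main} with a random key of length $\lambda=\lceil C'\log T\rceil$, for a large constant $C'$. A run of $A'$ makes $2^{O(\log(2\ell)\log\lambda)}$ key queries. By the assumption on $T$, this is at most $2^{\lambda/4}$.

Suppose an adversary finds a bad distribution with probability $p$. Running the adversary, and then running $A'$ once on its distribution, finds the end with probability at least $p/2$. This takes at most $(T+1)2^{\lambda/4}$ key queries. Lemma~\ref{lem:key} gives $p\le1/T$.
\end{proof}

Our applications use the following base algorithms, which are essentially those of~\cite{DPVV23}. As there, a statistical query algorithm is deterministic. It asks for expectations of $[0,1]$-valued functions, and must be correct whenever all answers have error at most $\nu$.

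\begin{lemma}\label{lem:base}
A task solved with $d\ge2$ adaptive statistical queries of tolerance $\nu$ has a base algorithm with $\ell=O(d\log d)$ and $n_0=O(d^3\nu^{-2}\log d)$. If the queries are non-adaptive, it has one with $\ell=\log d+O(1)$ and $n_0=O(d^2\nu^{-2}\log d)$.
\end{lemma}
\begin{proof}
Let $J$ be the least power of two that is at least $40d$. The certificate gives a shift $r_i\in[J]$ for each query. Estimate the $i$th query from fresh samples to within $\nu/(4J)$, with failure probability $1/(40d)$. Answer with the nearest point of $\nu(\mathbb Z+r_i/J)$. For every certificate, all answers have error at most $\nu$ with probability at least $39/40$.

The rounding boundaries of different shifts are at least $\nu/J$ apart. So at most one shift has a boundary within $\nu/(4J)$ of the true expectation. Two runs that have agreed so far therefore disagree on the next answer with probability at most $1/J+2/(40d)$. The total is less than $0.1$. For non-adaptive queries, one shift and one sample can serve all queries, and the same union bound applies.
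\end{proof}

\section{Replicability of Learning Coin Biases}

Here the task is to estimate a bias vector $b\in[0,1]^d$ within $\eps$ in the maximum norm, from $n$ tosses of each coin. It is solved by $d$ non-adaptive queries of tolerance $\eps$.

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:coins}
Let $T\ge d\ge4$. For every $k\ge k_0$ there is a $T$-secure $k$-list replicable estimator with
\[
n=d^{O(1)}\,T^{O(1/k)}\,\eps^{-2}\log(1/\delta).
\]
There is also one with lists of size $O(\log T)$ and $n=d^2(\log d)^{O(\log\log T)}\eps^{-2}\log(1/\delta)$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:base} with Theorem~\ref{thm:secure}, using in turn the two terms of the minimum. If necessary, first replace $T$ by a fixed power of $T$ to meet the hypothesis of that theorem.
\end{proof}

Theorem~\ref{thm:main} holds for every key, so the random oracle can be traded for a complexity assumption. Let the key be any instance of \textsc{End-of-Line} with $\lambda\ge k_0$. Fix $c>0$, $\eps$ and $\delta$, and take $d=\lceil\lambda^{1/c}\rceil$ and $k=\lambda$. The estimator then runs in polynomial time. Finding a bias vector at which it is not $d^c$-list replicable solves the instance, so this search problem is PPAD-hard under randomized reductions.

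\subsection{An Impossibility Result}

\begin{theorem}\label{thm:attack}
Let $1\le k\le d$, $\eps<1/2$ and $\delta\le\frac1{4(k+1)}$. For every estimator that uses $n\ge1$ tosses per coin, and every key, an adversary making $(2kn)^{O(k)}$ runs finds, with probability at least $0.9$, a bias vector at which the estimator is not $k$-list replicable.
\end{theorem}
\begin{proof}
Fix all but the first $k$ biases to zero. The output distributions at $b$ and $b'$ are then at total variation distance at most $nk\norm{b-b'}$. Since $\eps<1/2$, no output is correct on opposite faces. So Lemma~\ref{lem:lebesgue} applies with $m=k$ and $N=2nk^2(k+1)$.

Let $s(b)$ be the largest probability of a set of at most $k$ correct outputs at $b$, and let $\eta=\frac1{4(k+1)}$. Some grid point has $s(b)\le1-2\eta$. The class of singletons has VC dimension one. Hence $\mathrm{poly}(k,\log N)$ runs per grid point estimate the probability of every output at every grid point within $\eta/(3k)$, with probability at least $0.9$. This estimates each $s(b)$ within $\eta/3$. The point with the least estimate has $s(b)\le1-4\eta/3<1-\delta$.
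\end{proof}

\begin{theorem}\label{thm:tight}
Fix $\eps<1/2$. There is a constant $C$ such that, for $d\ge4$, $\delta=\frac1{4(d+1)}$, $n\ge d^C$ and $T\ge2$, the least list size of a $T$-secure estimator using $n$ tosses per coin is
\[
\Theta\big(\min\{d,\ 1+\log T/\log n\}\big).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:attack}, a $T$-secure list size $k$ satisfies $k>d$ or $T<(2kn)^{O(k)}=n^{O(k)}$. For the upper bound, apply Theorem~\ref{thm:coins} with $\max\{T,d\}$ in place of $T$, and with $k$ a large multiple of $1+\log T/\log n$. It uses at most $d^{O(1)}\sqrt n\le n$ tosses. If this $k$ exceeds $d$, use instead the $(d+1)$-list replicable estimator of~\cite{DPVV23}, which needs $O(d^2\eps^{-2}\log(d/\delta))$ tosses and has no bad bias vector.
\end{proof}

\section{Replicability in PAC Learning}

In PAC learning a sample is a pair $(x,f(x))$, where $f$ belongs to a known class. A hypothesis is correct if it disagrees with $f$ with probability at most $\eps$. The first result below holds both for distribution-free learning and for any fixed distribution of $x$.

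\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:adaptive}
Suppose a concept class is learnable to error $\eps$ with $d\ge4$ adaptive statistical queries of tolerance $\nu$. Let $T\ge d^{\log\log d}$ and $k\ge k_0$. Then it has a $T$-secure $k$-list replicable learner with sample complexity
\[
d^{O(\log\log T)}\,T^{O(1/k)}\,\nu^{-2}\log(1/\delta).
\]
In particular, $d^{O(\log\log T)}\nu^{-2}\log(1/\delta)$ samples suffice for lists of size $O(\log T)$. With $O(\delta^{-2}\log^2T)$ times as many, the class has a $T$-secure learner with certificate complexity $\log\log T+\log(1/\delta)+O(1)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:base} gives a base algorithm with $\ell=O(d\log d)$. Apply Theorem~\ref{thm:secure}, after replacing $T$ by a fixed power of $T$ if necessary.
\end{proof}

\subsection{An Impossibility Result in the PAC Model}

We now show that the bound on the adversary cannot be dropped. As in the threshold lower bound of~\cite{DPVV23}, the distribution of $x$ is uniform.

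\begin{theorem}\label{thm:adaptive-lb}
For every $d\ge2$ there is a concept class on $[0,1]$ with the following properties under the uniform distribution.
\begin{enumerate}
\item For every $\eps>0$ it is learnable with $d$ adaptive statistical queries of some tolerance $\nu=\nu(d,\eps)>0$.
\item For all sufficiently small $\eps$ and all $\delta<2^{-d}$, every learner that is $k$-list replicable at all targets has $k\ge2^{d-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=2^{d-1}-1$. Let $g_1,g_2,\dots$ be a uniformly dense sequence of continuous functions $[0,1]^m\to[0,1]$ that begins with the $m$ coordinate functions. Put $I_j=(2^{-j},2^{-j+1}]$. For $b\in[0,1]^m$, let the concept $f_b$ equal $1$ exactly on the initial $g_j(b)$ fraction of each $I_j$. Then
\[
\Pr_x[f_b(x)\ne f_{b'}(x)]=\sum_j2^{-j}|g_j(b)-g_j(b')|.
\]
This quantity tends to zero uniformly with $\norm{b-b'}$. It is at least $2^{-m}$ when $b$ and $b'$ lie on opposite faces.

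\emph{The learner.} The query $y\cdot1[x\in I_j]$ has expectation $2^{-j}g_j(b)$. So one query of small enough tolerance evaluates any given continuous function of $b$ to any given accuracy.

Choose $s$ so that $\norm{b-b'}\le s$ implies disagreement at most $\eps$. Take $m+1=2^{d-1}$ cubical grids of side $s$, where grid $j$ is shifted by $js/(m+1)$ in every coordinate. Let $\rho_j(b)$ be $\clip{2(m+1)t/s}$, where $t$ is the distance from $b$ to the walls of grid $j$. Each coordinate of $b$ makes $\rho_j(b)<1$ for at most one $j$. Hence $\max_j\rho_j(b)=1$.

The learner searches for a good grid by bisection. It splits the remaining grids into halves $U_0$ and $U_1$, and evaluates $\max_{j\in U_0}\rho_j(b)-\max_{j\in U_1}\rho_j(b)$ within $1/(2d)$. It keeps $U_0$ if the answer is nonnegative and $U_1$ otherwise. Each round lowers the maximum by at most $1/(2d)$. After $d-1$ queries it has a grid $j$ with $\rho_j(b)\ge1/2$.

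The parts of $\{\rho_j\ge1/2\}$ in the different cells of this grid are finitely many disjoint compact sets. So some continuous function takes distinct constant values on them, and the last query uses it to identify the cell containing $b$. The learner returns $f_{b'}$ for a point $b'\in[0,1]^m$ of that cell. Only finitely many queries can occur, so one tolerance serves for all.

\emph{The lower bound.} Let $\eps<2^{-m-1}$. By the triangle inequality, no hypothesis is correct on two opposite faces. For a learner using $n$ samples, the output distributions at $b$ and $b'$ are at total variation distance at most $n\Pr_x[f_b(x)\ne f_{b'}(x)]$. So Lemma~\ref{lem:lebesgue} applies for large $N$. At some target, every list of at most $m$ correct hypotheses is missed with probability at least $\frac1{2(m+1)}=2^{-d}>\delta$.
\end{proof}

\section{Conclusions}

Adaptive statistical queries can force exponentially long lists, yet logarithmic lists suffice on every distribution that a bounded adversary can find. For coin estimation, the trade-off between list size, samples and adversarial effort is tight up to constants in the exponents. Several questions remain. Our sample complexity for adaptive queries is quasi-polynomial, and we do not know whether it can be made polynomial. The constants produced by Lemma~\ref{lem:select} are very large. Finally, Theorem~\ref{thm:adaptive-lb} concerns the uniform distribution. We leave open whether a class that is learnable with $d$ adaptive queries under \emph{every} distribution can require exponentially long lists.

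\end{document}
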